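# Regret vs. Communication at Every Gap: The Limits of Over-Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ players who share a stochastic bandit over a known horizon $T$. Liu, Chen and Zhang showed that one round of communication gives the centralized regret on every fixed instance. We determine how far this result can be made uniform in the gap $\Delta$. With $r$ rounds, the centralized regret is attainable for all gaps $\Delta\ge T^{-\sigma/2}$ if and only if $\sigma\le 1-(1-1/M)^r$. In particular, every one-round protocol needs a horizon of about $\Delta^{-2M}$ before such a guarantee holds. Under a continuous prior, the optimal Bayes regret with $r$ rounds is asymptotically
$$1+\frac{M-1}{\sum_{i=0}^{r}\left(\frac{M}{M-1}\right)^{2i}}$$
times the centralized one. Both results allow randomized and adaptive schedules. They follow from a finite-time lower bound and a policy that matches it.

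## 1 Introduction

There are $K\ge2$ Bernoulli arms with unknown means $\mu\in J^K$, where $J=[\rho,1-\rho]$ for a fixed $\rho\in(0,1/2)$. In each of $T$ rounds, each of $M\ge2$ players pulls an arm and receives an independent reward. The players know $T$ and share a random seed.

At the end of a *communication round* the players pool their histories. They then choose the next communication round, or agree to have no more. The first one is chosen from the seed. A *protocol* specifies these choices and the pulls. It is an *$r$-round protocol* if it always communicates at most $r$ times. It has a *fixed schedule* if its communication rounds are deterministic.

Write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_T(a)$ count the pulls of arm $a$ by all players. The regret is $\mathscr R_T(\mu)=\sum_a\Delta_a\mathbb E_\mu[N_T(a)]$. For a suboptimal arm put
$$D_a=\mathrm{kl}(\mu_a,\mu^*),\qquad \lambda_a=\ln(T\Delta_a^2),$$
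where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. The centralized benchmark, due to Lai [3], is
$$\mathscr L_T(\mu)=\sum_{a:\Delta_a>0}\Delta_a\lambda_a/D_a .$$
For fixed $\mu$ it is asymptotic to the Lai–Robbins bound [2]. Constants in $O(\cdot)$ depend only on $K$, $M$ and $\rho$ unless we say otherwise.

Liu, Chen and Zhang [1] proved that KL-UCB with one exchange at round $\lceil T^{1/M}\rceil$ satisfies
$$D_a\,\mathbb E_\mu[N_T(a)]\le(1+o(1))\ln T\qquad\text{for each fixed }\mu. \tag{1}$$
They call this the *over-exploration* strategy. They note that it may need a very long horizon when $M$ is large, and they leave a sharp finite-time analysis open. We show that the long horizon is unavoidable, and we compute how much each further round shortens it.

### 1.1 Related Work

For one player, Lai [3] attained $\mathscr L_T$ uniformly over small gaps and found the constant in the $\ln^2T$ Bayes regret. Refinements appear in [5, 6, 7]. Our policy combines his sample-size-dependent confidence levels, the KL-UCB+ index of [4], and the over-exploration idea of [1].

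The closest lower bound is by Karpov and Zhang [8], in the same adaptive model. With $r$ exchanges they force regret $\min\{M,(MT)^{1/(r+1)}\}/\Delta$, divided by logarithmic factors. For fixed $M$ that loss exceeds the whole range between full communication and none, which is the range we resolve. We borrow their device of studying an adaptive schedule on a nearly tied instance (see also [9, 11]). From [1] we borrow the reduction of one player's knowledge to a single-player process.

The ratio to $\ln(T\Delta^2)/\Delta$ was studied, up to constants, for batched bandits in [10]. Near-optimal regret with few messages is obtained in [12]. The protocol of [13] is asymptotically optimal on fixed instances with bounded expected communication, but it lets a player send unscheduled messages.

## 2 Small Gaps: Where Over-Exploration Fails

We begin informally. Write a gap as $\Delta=T^{-s/2}$, and measure pulls of the corresponding arm in units of $\ln T/D_a$. A centralized learner pays $1-s$.

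The gap is invisible before round $T^s$, so earlier exchanges do not help with it. Suppose the next exchange is at $T^\theta$. Each player must pay $\theta-s$ to get there safely alone, and the team must pay $1-s$ in any case. This suggests the cost
$$\max\{1-s,\;M(\theta-s)\},$$
with $\theta=1$ if no exchange remains.

**Example.** Take $M=10$ and compare a constant gap ($s=0$) with the gap $T^{-0.1}$ ($s=0.2$). The centralized costs are $1$ and $0.8$. **(A)** One exchange at $T^{0.1}$, as in [1], gives $1$ and $8$. **(B)** One exchange at $T^{0.25}$ gives $2.5$ and $0.8$.

Thus an early exchange misses the small gap, and a late one overpays for the large gap. Section 3 proves this picture. Sections 4 and 5 optimize the schedule for the worst gap and for a random gap.

## 3 Finite-Time Bounds

Fix a suboptimal arm $a$ and drop the subscript from $\Delta_a$, $D_a$ and $\lambda_a$. Let $\tau(u)$ be the first communication round strictly after $u$, or $T$ if there is none. It is determined by the seed and the first $\lfloor u\rfloor$ rounds. Define
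$$\Phi(u)=\max\bigl\{\lambda,\;M\ln(\tau(u)\Delta^2)\bigr\},\qquad u^-=\frac1{\lambda\Delta^2},\qquad u^+=\frac{\lambda^5}{\Delta^2}.$$
For $\lambda\ge1$ we have $\lambda\le\Phi(u)\le M\lambda$.

### 3.1 A Lower Bound for All Protocols

In place of consistency, we assume only that the protocol is not very bad on one neighboring instance.

**Theorem 1.** *Let $\lambda\ge1$ and $0<\eta\le\Delta\lambda^{-1/3}$. Let $\mu'\in J^K$ be obtained from $\mu$ by raising $\mu_a$ to $\mu^*+\eta$. If a protocol satisfies*
$$\mathscr R_T(\mu')\le\eta\,\Delta^{-2}\exp(\lambda^{2/3}), \tag{2}$$
*then for every $\nu\in J^K$ with $\|\nu-\mu\|_\infty\le\Delta$,*
$$D\,\mathbb E_\mu[N_T(a)]\ge\mathbb E_\nu[\Phi(u^-)]-O(\lambda^{2/3}).$$

The freedom to choose $\nu$ is what handles adaptive schedules. One tied instance $\nu$ serves for all gaps, so a single distribution over schedules must pay for all of them.

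*Proof sketch.* By a change of measure, at round $t$ each player knows about $\ln(t\Delta^2)/D$ rewards of arm $a$. Until $\tau(u^-)$ almost all of them are the player's own, so the counts add up. The time $\tau(u^-)$ is chosen before $\mu$ can be told from $\nu$. The full proof is in Appendix B.

### 3.2 The Veto Policy

For $0<n\le T$ and $1\le t\le T$ define
$$y(n)=\ln\frac Tn,\qquad h(n)=\frac{y(n)}M+\sqrt{y(n)},\qquad f(t,n)=\max\Bigl\{\ln\frac tn,\frac{y(n)}M\Bigr\}+2\sqrt{y(n)}.$$
Let $U(x,z)=\sup\{x'\in[x,1]:\mathrm{kl}(x,x')\le z\}$. Let $\hat\mu_{p,b,n}$ be the mean of player $p$'s first $n$ *own* rewards from arm $b$. Initially all arms are active.

**Pulling.** In round $t$, player $p$ pulls an active arm $b$ with the largest index
$$B_{p,t}(b)=U\bigl(\hat\mu_{p,b,n},\,f(t,n)/n\bigr).$$
Here $n$ counts that player's earlier pulls of $b$, and the index is $+\infty$ if $n=0$.

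**Communicating.** For every arm $b$, player $p$ announces
$$U_p(b)=\min_nU\bigl(\hat\mu_{p,b,n},\,h(n)/n\bigr),\qquad L_p(b)=\max_n\Bigl(\hat\mu_{p,b,n}-\sqrt{y(n)/n}\Bigr).$$
Here $n$ runs from $1$ to the player's current count, and an empty range gives $+\infty$ and $-\infty$. The *leader* is an active arm maximizing $\max_pL_p(b)$, and $L^*$ is this maximum. Every other active arm with $\max_pU_p(b)<L^*$ is deleted.

So each player can veto a deletion. The policy needs no knowledge of the schedule.

**Theorem 2.** *On every fixed schedule, if $\lambda\ge1$, the veto policy satisfies*
$$D\,\mathbb E_\mu[N_T(a)]\le\Phi(u^+)+O(\lambda^{2/3}).$$

*Proof sketch.* A player fails to veto a harmful deletion with probability $O(e^{-\lambda/M})$. The players use independent samples, so all fail with probability $O(e^{-\lambda})$, which is affordable. The extra $\sqrt y$ in $f$ makes everyone ready to delete $a$ by round $\tau(u^+)$. The full proof is in Appendix C.

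## 4 Uniform Guarantees

Let $\Lambda_T\to\infty$. The *ratio* of a sequence of protocols, one for each $T$, is
$$\limsup_{T\to\infty}\ \sup_\mu\ \mathscr R_T(\mu)/\mathscr L_T(\mu).$$
The supremum is over instances that have a suboptimal arm and satisfy $\lambda_a\ge\Lambda_T$ for every suboptimal arm.

**Theorem 3.** *Allow $r_T\ge1$ communication rounds, and suppose $(\Lambda_T/\ln T)^{1/r_T}\to q\in(0,1)$.*

*(a) The smallest ratio attainable with fixed schedules is $\max\{1,M(1-q)\}$.*

*(b) Among all protocols, ratio $1$ is attainable if and only if $q\ge1-1/M$.*

*Proof sketch.* An exchange at round $C$ keeps the cost at its centralized value only for $\lambda$ between $\ln(T/C)$ and $\frac M{M-1}\ln(T/C)$. These intervals must cover $[\Lambda_T,\ln T]$. The matching schedule is essentially $C_j=T^{1-q^j}$. The full proof is in Appendix D.

For fixed $r$ and $\sigma\in(0,1)$, the gaps $\Delta\ge T^{-\sigma/2}$ correspond to $\Lambda_T=(1-\sigma)\ln T$. The condition in (b) becomes
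$$\sigma\le1-(1-1/M)^r .$$
For $r=1$ the largest admissible range is $T\ge\Delta^{-2M}$, and it is served by an exchange at about $T^{1/M}$. Hence the time chosen in [1] cannot be improved, by any bandit policy or any randomization.

At the other extreme, take $\Lambda_T=\ln\ln T$ and $r_T\sim k\ln\ln T$. Ratio $1$ is then attainable exactly when $k\ge1/\ln\frac M{M-1}$.

One might ask only for a uniform version of (1), whose right side is more generous than $\lambda_a$. On a fixed schedule this takes exactly $M-1$ rounds.

**Proposition 4.** *With a fixed schedule of $r$ rounds, the smallest $c$ for which $D_a\mathbb E_\mu[N_T(a)]\le(c+o(1))\ln T$ can hold uniformly over all instances and suboptimal arms is $\max\{1,M/(r+1)\}$.*

The proof is also in Appendix D.

## 5 Bayes Regret

Let $\pi$ be a continuous positive density on $J^K$. For $v\in J^{K-1}$, let $v^*$ be its largest entry. Let $(v,x)_a$ be the instance in which arm $a$ has mean $x$ and the other arms have means $v$. Lai's centralized constant is
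$$c_\pi=\frac12\sum_{a=1}^K\int_{J^{K-1}}v^*(1-v^*)\,\pi\bigl((v,v^*)_a\bigr)\,dv .$$
Put
$$\kappa=\frac M{M-1},\qquad S_r=\sum_{i=0}^r\kappa^{2i},\qquad\beta_r=1+\frac{M-1}{S_r}.$$

**Theorem 5.** *For every $r\ge0$, with the infimum taken over all $r$-round protocols,*
$$\inf\int\mathscr R_T(\mu)\,\pi(\mu)\,d\mu=(\beta_r+o(1))\,c_\pi\ln^2T .$$
*The veto policy attains this value on the fixed schedule $C_j=\lceil T^{\theta_j}\rceil$, where*
$$\theta_j=1-\frac{\sinh((r+1-j)\ln\kappa)}{\sinh((r+1)\ln\kappa)},\qquad j=1,\dots,r. \tag{3}$$

Neither the factor nor the schedule depends on $K$ or on the prior. No fixed number of rounds gives factor $1$.

For $M=10$ the factor is about $5.03$, $1.83$, $1.23$ and $1.03$ for $r=1,5,10,20$. For large $M$, one round gives $\beta_1\sim M/2$, so it saves only half of the cost of never communicating. If $M\to\infty$ and $r/M\to x>0$, then $\beta_r\to\coth x$.

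The constant comes from the following lemma. Given $0=\theta_0\le\theta_1\le\dots\le\theta_{r+1}=1$, define
$$\psi(s)=\max\{1-s,\;M(\theta_j-s)\}\qquad\text{for }\theta_{j-1}\le s<\theta_j .$$

**Lemma 6.** *We have $2\int_0^1\psi(s)\,ds\ge\beta_r$, with equality for (3).*

*Proof.* Put $x_j=1-\theta_j$ and $d_j=x_{j-1}-\kappa x_j$. On the $j$th interval, $\psi(s)-(1-s)=(M-1)(1-s-\kappa x_j)_+$. Integration gives
$$2\int_0^1\psi(s)\,ds=1+(M-1)\sum_{j=1}^{r+1}(d_j)_+^2 .$$
The sum $\sum_j\kappa^{j-1}d_j$ telescopes to $1$. By Cauchy–Schwarz, $\sum_j(d_j)_+^2\ge1/S_r$. Equality holds for $d_j=\kappa^{j-1}/S_r$, that is, for $x_j=\kappa^{-j}\sum_{i=j}^r\kappa^{2i}/S_r$. Summing the geometric series gives (3), which is increasing in $j$. ∎

*Proof sketch of Theorem 5.* In the Bayes regret, the exponent $s$ in $\Delta=T^{-s/2}$ carries asymptotically uniform weight on $(0,1)$. Theorems 1 and 2 reduce the problem to minimizing $\int\psi$. Lemma 6 holds for every realized schedule, so adaptation cannot help. The full proof is in Appendix E.

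## 6 Discussion

**Density is a fixed-instance notion.** For unknown horizons, [1] shows that $\ln C_k/\ln C_{k+1}\to1$ suffices for (1). This condition gives no uniform saving.

Suppose $C_{k+1}/C_k\to\infty$ along a subsequence, as for $C_k=2^{k^2}$. Take $T=C_{k+1}$ and $\Delta^{-2}=\sqrt{C_kC_{k+1}}$. Then $\lambda\to\infty$ and $u^->C_k$, so $\Phi(u^-)=M\lambda$. By (8) below, if $\mathscr R_T\le c\,\mathscr L_T$ whenever all $\lambda_a$ exceed some constant, then $c\ge M$.

**Remainders.** We have not optimized the $O(\lambda^{2/3})$ terms, whose constants grow quickly with $M$. All limits in $M$ are taken after $T\to\infty$.

**What is not covered.** For $q<1-1/M$, Theorem 3 shows that randomized schedules have ratio above $1$, but it does not give their best ratio. Our lower bounds also use the fact that each exchange is arranged at the previous one. They do not apply when a player may call an unscheduled exchange.

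## Appendix A. Preliminaries

### A.1 Kullback–Leibler Divergences

We use Pinsker's inequality and the chi-square bound:
$$2(x-x')^2\le\mathrm{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}.$$
They give $2\Delta^2\le D=O(\Delta^2)$ and $U(x,z)\le x+\sqrt{z/2}$.

On $J^2$, both partial derivatives of $\mathrm{kl}$ are $O(|x-x'|)$. So for $x,x'\in J$ and $\varepsilon\le1$,
$$|x-\mu_a|,\ |x'-\mu^*|\le\varepsilon\Delta\quad\Longrightarrow\quad\mathrm{kl}(x,x')=(1+O(\varepsilon))D. \tag{4}$$

Theorems 1 and 2 are trivial for bounded $\lambda$, because $\Phi\le M\lambda$ and $DMT=O(e^\lambda)$. In their proofs we therefore assume that $\lambda$ exceeds a sufficiently large constant.

### A.2 Deviation Bounds

Let $\hat\mu_n$ be the running mean of independent Bernoulli variables with mean $\xi\in J$. For real $n_0,x>0$,
$$\Pr\bigl(\exists n\ge n_0:\mathrm{kl}(\hat\mu_n,\xi)\ge x\bigr)\le2e^{-n_0x}. \tag{5}$$
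Indeed, take $\xi'>\xi$ with $\mathrm{kl}(\xi',\xi)=x$; if there is none, the upward deviation is impossible. The likelihood ratio of $\xi'$ to $\xi$ is a nonnegative martingale of mean one, and it is at least $e^{nx}$ when $\hat\mu_n\ge\xi'$. Apply Ville's inequality, and argue likewise below $\xi$.

The next lemma uses the peeling argument of [4].

**Lemma 7.** *For real $m,z\ge1$,*
$$\Pr\Bigl(\exists n\le m:\ n\,\mathrm{kl}(\hat\mu_n,\xi)\ge z+\tfrac1M\ln\tfrac mn\Bigr)=O(ze^{-z}).$$

*Proof.* On the block $(me^{-j-1},me^{-j}]$, $j\ge0$, the threshold is at least $z_j=z+j/M$. Split this block into $\lceil z_j\rceil$ intervals $(n_0,n_1]$ with $n_1/n_0\le e^{1/z_j}$. By (5), a crossing in one interval has probability at most $2\exp(-z_jn_0/n_1)\le2e^{1-z_j}$. Finally, $\sum_j\lceil z_j\rceil e^{-z_j}=O(ze^{-z})$. ∎

## Appendix B. Proof of Theorem 1

Put $w=\lambda^{2/3}$ and $D'=\mathrm{kl}(\mu_a,\mu^*+\eta)$. By (4), $D'=(1+O(\lambda^{-1/3}))D$.

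**Step 1: What one player must know.** For $x\in[\lambda/M,\lambda]$ set
$$t_x=\lceil e^x/\Delta^2\rceil\le T,\qquad n_x=(x-3w)/D' .$$
Then $0<n_x\le t_x/2$ and $Dn_x=x-O(w)$. Let $N_p$ count the rewards of arm $a$ known to player $p$ at the end of round $t_x$, before any exchange in that round. We claim that
$$\Pr\nolimits_\mu(N_p\le n_x)=O(\lambda^{-1/3}). \tag{6}$$

A single sampler holding the seed can generate this player's knowledge. At the start and after each exchange, it knows the next communication round. If that round precedes $t_x$, it simulates all players through that round. Otherwise it simulates only $p$, through round $t_x$.

Each choice of the sampler depends only on the seed and the rewards already drawn. We may therefore let it read each arm's rewards from an i.i.d. list. The log-likelihood ratio of its transcript, $\mu$ against $\mu'$, is then $Z_{N_p}$. Here $Z$ is a random walk whose steps under $\mu$ have mean $D'$ and variance $O(\Delta^2)$. Kolmogorov's maximal inequality gives
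$$\Pr\nolimits_\mu(N_p\le n_x,\ Z_{N_p}>x-2w)=O(n_x\Delta^2/w^2)=O(\lambda^{-1/3}).$$

If $N_p\le n_x$, player $p$ has pulled other arms at least $t_x/2$ times. Under $\mu'$ each such pull costs at least $\eta$. By (2), $\Pr_{\mu'}(N_p\le n_x)\le2e^{w-x}$. Changing measure,
$$\Pr\nolimits_\mu(N_p\le n_x,\ Z_{N_p}\le x-2w)\le e^{x-2w}\cdot2e^{w-x}=2e^{-w}.$$
This proves (6).

**Step 2: Add up the players.** Fix $z\in[0,M\lambda]$. If $z\le\lambda$, apply (6) with $x=\lambda$. It gives $DN_T(a)\ge z-O(w)$ outside an event of probability $O(\lambda^{-1/3})$.

If $z>\lambda$, take $x=z/M$. On the event $\Phi(u^-)\ge z$ we have $\tau(u^-)\ge t_x$, so every exchange before round $t_x$ took place by round $u^-$. At most $Mu^-$ of the rewards counted in $N_p$ then come from other players. Apply (6) to all players. Outside an event of probability $O(\lambda^{-1/3})$, the inequality $\Phi(u^-)\ge z$ implies
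$$DN_T(a)\ge DM(n_x-Mu^-)=z-O(w).$$

Hence there is a constant $c$ such that, for all $z\in[0,M\lambda]$,
$$\Pr\nolimits_\mu(DN_T(a)+cw\ge z)\ge\Pr\nolimits_\mu(\Phi(u^-)\ge z)-O(\lambda^{-1/3}).$$
Integrating over $z$ gives $D\,\mathbb E_\mu[N_T(a)]\ge\mathbb E_\mu[\Phi(u^-)]-O(w)$.

**Step 3: Pass to $\nu$.** The variable $\Phi(u^-)\in[0,M\lambda]$ depends only on the seed and the first $\lfloor u^-\rfloor$ rounds. The divergence between their laws under $\mu$ and $\nu$ is $O(Mu^-\Delta^2)=O(1/\lambda)$. By Pinsker's inequality, the two expectations of $\Phi(u^-)$ differ by $O(\sqrt\lambda)$. ∎

## Appendix C. Proof of Theorem 2

Draw in advance an independent i.i.d. reward list for each pair $(p,b)$. Put
$$\eta=\Delta/\lambda,\qquad m=\lambda^4/\Delta^2,\qquad t^*=\tau(u^+).$$
Then $y(m)=\lambda-4\ln\lambda\ge\lambda/4$. For $m\le n\le T$ we have $y(n)\le\lambda$ and $h(n)\le f(t,n)\le3\lambda$. Therefore
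$$U(x,f(t,n)/n)\le x+\eta\quad\text{and}\quad\sqrt{y(n)/n}\le\eta\qquad(m\le n\le T). \tag{7}$$

**Step 1: Good events.** Write $I_{p,b}(n)=n\,\mathrm{kl}(\hat\mu_{p,b,n},\mu_b)$, and define the following events.

- $E$: for all $p,b$, we have $|\hat\mu_{p,b,n}-\mu_b|\le\eta$ for all $n\ge m$, and $I_{p,b}(n)<2y(n)$ for all $n\le m$.
- $H_{p,b}$: $I_{p,b}(n)<h(n)$ for all $n\le m$.
- $F_{p,b,t}$: $I_{p,b}(n)<f(t,n)$ for all $n\le m$.

Note that $H_{p,b}\subseteq F_{p,b,t}$. Use (5), and Lemma 7 with $z=2y(m)$ and with $z=h(m)$. This gives
$$\Pr(E^c)=O(e^{-2\lambda^2}+\lambda^9e^{-2\lambda})=O(e^{-\lambda}),$$
$$\Pr(H_{p,b}^c)=O\bigl(\lambda^3e^{-\lambda/M-\sqrt\lambda/2}\bigr)=O(e^{-\lambda/M}).$$
Let $G=E\cap\bigcap_b\bigcup_pH_{p,b}$. The events $H_{1,b},\dots,H_{M,b}$ are independent, so $\Pr(G^c)=O(e^{-\lambda})$.

For $n\le m$ we have $f(t,n)\ge z_t+\ln(m/n)$, where $z_t=\ln(t/m)+\sqrt\lambda\le2\lambda$. Thus $\Pr(F_{p,b,t}^c)=O(\lambda e^{-z_t})$, by Lemma 7 if $z_t\ge1$ and trivially otherwise. For large $\lambda$ this bound is at most $1/(\lambda t\Delta^2)$, and so
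$$\sum_{t\le T}\Pr(F_{p,b,t}^c)\le\int_0^T\min\Bigl\{1,\frac1{\lambda t\Delta^2}\Bigr\}dt\le\frac2{\Delta^2}.$$

**Step 2: A nearly optimal arm survives.** Treating $n\le m$ and $n\ge m$ separately gives:

- $L_p(b)\le\mu_b+\eta$ on $E$, by Pinsker's inequality;
- $U_p(b)\ge\mu_b-\eta$ on $E\cap H_{p,b}$;
- $B_{p,t}(b)\ge\mu_b-\eta$ on $E\cap F_{p,b,t}$.

Suppose $G$ holds and an arm $b$ is deleted. The leader survives that exchange, and its mean is at least
$$L^*-\eta>\max_pU_p(b)-\eta\ge\mu_b-2\eta.$$
There are at most $K-1$ deletions, so some active arm always has mean at least $\mu^*-2(K-1)\eta$. Consequently, on $G\cap\bigcap_bF_{p,b,t}$, the arm pulled by $p$ in round $t$ has index at least $\mu^*-2K\eta$.

**Step 3: Count the pulls.** Consider a pull of $a$ by player $p$ in round $t$, preceded by $n$ such pulls. Call it *irregular* if $G$ fails, if some $F_{p,b,t}$ fails, or if $n\ge1$ and $\hat\mu_{p,a,n}>\mu_a+\Delta\lambda^{-1/3}$. By Step 1 and Hoeffding's inequality, the expected number of irregular pulls is at most
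$$MT\Pr(G^c)+\frac{2MK}{\Delta^2}+M\sum_{n\ge1}e^{-2n\Delta^2\lambda^{-2/3}}=O(\lambda^{2/3}/\Delta^2).$$

Put $g(t)=\max\{\ln(t\Delta^2),\lambda/M\}\le\lambda$. For a regular pull with $n\ge\Delta^{-2}$, Step 2 gives
$$n\,\mathrm{kl}\bigl(\mu_a+\Delta\lambda^{-1/3},\ \mu^*-2K\eta\bigr)\le f(t,n)\le f(t,\Delta^{-2})=g(t)+2\sqrt\lambda .$$
By (4), $D(n+1)\le g(t)+O(\lambda^{2/3})$. This also holds when $n<\Delta^{-2}$. Hence each player makes at most $(g(t)+O(\lambda^{2/3}))/D$ regular pulls of $a$ through round $t$.

**Step 4: Arm $a$ is deleted on time.** Suppose $t^*<T$, and let $G'=E\cap\bigcap_{p,b}H_{p,b}$. We show that on $G'$, if $a$ is active in round $t^*$, it is deleted at the end of that round.

Fix a player $p$. Since $t^*>\lambda m\ge K(m+1)$, this player has pulled some arm $b$ at least $m+1$ times by round $t^*$. Let $t\le t^*$ be the round of the last such pull. By Step 2 and (7),
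$$\mu^*-2K\eta\le B_{p,t}(b)\le\mu_b+2\eta .$$
So at round $t^*$ we have $L_p(b)\ge\mu_b-2\eta\ge\ell$, where $\ell=\mu^*-(2K+4)\eta$.

The value $L^*$ never decreases, since lower bounds never decrease and the leader is kept. A deleted arm's lower bounds stay frozen at no more than the value of $L^*$ at its deletion. Thus $L^*\ge\ell$ at round $t^*$, whether or not $b$ is still active. Arm $a$ is not the leader, because its lower bounds are at most $\mu_a+\eta<\ell$. It remains to prove $U_p(a)<\ell$.

Let $n$ be the player's count of $a$ before round $t$, and put $B=B_{p,t}(a)$. Then $B\le B_{p,t}(b)\le\mu^*+2\eta$, so $n\ge1$. Put $x=\hat\mu_{p,a,n}$ and $V=U(x,h(n)/n)$, so that $U_p(a)\le V\le B$. Suppose for contradiction that $V\ge\ell$.

If $n\ge m$, then (7) gives $V\le\mu_a+2\eta<\ell$. So $n<m$, and $y=y(n)$ satisfies $y\ge\lambda/4$ and $h(n)\le2y$. By Pinsker's inequality and $E$, both $V-x$ and $|x-\mu_a|$ are at most $\sqrt{y/n}$. Hence
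$$\Delta/2\le\ell-\mu_a\le2\sqrt{y/n}.$$
Since $y\le\lambda$ whenever $n\ge\Delta^{-2}$, it follows that $n\le16\lambda/\Delta^2$. Equivalently, $n\eta^2\le16/\lambda$.

Both $V$ and $B$ lie in $[\ell,\mu^*+2\eta]\subset[\rho/2,1-\rho/2]$. So $n\,\mathrm{kl}(x,V)=h(n)$ and $n\,\mathrm{kl}(x,B)=f(t,n)$. Therefore
$$\sqrt y\le f(t,n)-h(n)=n\int_V^B\frac{\xi-x}{\xi(1-\xi)}\,d\xi=O\Bigl(n\eta\bigl(\sqrt{y/n}+\eta\bigr)\Bigr)=O\bigl(\sqrt{y/\lambda}+1/\lambda\bigr).$$
This is impossible for large $\lambda$. Thus $U_p(a)<\ell\le L^*$ for every $p$, and $a$ is deleted.

**Step 5: Combine the bounds.** On $G'$ there are no pulls of $a$ after round $t^*$; this is trivial if $t^*=T$. By Step 3,
$$D\,\mathbb E_\mu[N_T(a)]\le Mg(t^*)+M\lambda\Pr(G'^c)+O(\lambda^{2/3}).$$
Finally, $Mg(t^*)=\Phi(u^+)$ and $\Pr(G'^c)=O(e^{-\lambda/M})$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 4

In this appendix and the next, constants may also depend on any quantity held fixed as $T\to\infty$.

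### D.1 The Hard Instances

Let $\nu=(\frac12,\dots,\frac12)$ and $\mu^\Delta=(\frac12+\Delta,\frac12,\dots,\frac12)$, where $\Delta\to0$ and $\lambda=\ln(T\Delta^2)\to\infty$. For an arm $a\ge2$, take $\eta=\Delta/\lambda$ in Theorem 1. Each nonzero gap of $\mu'$ is then $\eta$ or $\Delta+\eta$.

Suppose $\mathscr R_T(\mu')=O(\lambda/\eta)$. Since $\lambda/\eta=\lambda^3\eta/\Delta^2$, condition (2) eventually holds, and
$$D\,\mathbb E_{\mu^\Delta}[N_T(a)]\ge\mathbb E_\nu[\Phi(u^-)]-o(\lambda). \tag{8}$$
In particular this holds whenever $\mathscr R_T(\mu')=O(\mathscr L_T(\mu'))$.

### D.2 Proof of Theorem 3

**Step 1: The upper bound.** Define $q_T$ by $q_T^{r_T}\ln T=\Lambda_T-5\ln\Lambda_T-1$. Then $q_T\to q$. Put $y_j=q_T^j\ln T$, and run the veto policy with $C_j=\lceil Te^{-y_j}\rceil$ for $1\le j\le r_T$.

Consider an arm with $\lambda\ge\Lambda_T$, and put $\lambda'=\lambda-5\ln\lambda$. Then $u^+=Te^{-\lambda'}$ and, for large $T$, $y_{r_T}<\lambda'\le y_0$. Let $j$ be the least index with $y_j<\lambda'$. We have $C_j>u^+$ and $y_j\ge q_T\lambda'$. So, uniformly in the arm and the instance,
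$$\ln(\tau(u^+)\Delta^2)\le\ln2+\lambda-q_T\lambda'=(1-q+o(1))\lambda .$$
By Theorem 2, the ratio is at most $\max\{1,M(1-q)\}$.

**Step 2: One schedule must serve all gaps.** Take any protocols with finite ratio $c$. Fix $q'\in(q,1)$ and a small $\varepsilon>0$. Consider the instances $\mu^\Delta$ with
$$(1+\varepsilon)\Lambda_T\le\lambda\le\ln T/(1+\varepsilon).$$
For large $T$ their neighbors $\mu'$ belong to the class defining the ratio, since $\ln(T\eta^2)=\lambda-2\ln\lambda\ge\Lambda_T$. Summing (8) over $a\ge2$ gives, uniformly in this range,
$$\mathbb E_\nu[\Phi(u^-)]/\lambda\le c+o(1). \tag{9}$$
In particular $c\ge1$.

**Step 3: Some gap is missed.** Call $\lambda$ *covered* if some communication round $C$ satisfies
$$q'\lambda\le\ln(T/C)\le(1+\varepsilon)\lambda .$$
Every $C>u^-$ has $\ln(T/C)<\lambda+\ln\lambda\le(1+\varepsilon)\lambda$. So if $\lambda$ is not covered, then $\ln(T/\tau(u^-))<q'\lambda$, and hence $\Phi(u^-)>M(1-q')\lambda$.

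In the variable $\ln\lambda$, each round covers an interval of length at most $\ln(1/q')+\varepsilon$. The whole range has length at least $r_T(\ln(1/q)-2\varepsilon-o(1))$. For small $\varepsilon$ and large $T$, every schedule therefore leaves at least a fixed fraction $\delta>0$ of the range uncovered. By Fubini's theorem, some $\lambda$ is uncovered with probability at least $\delta$ under $\nu$.

For a fixed schedule this probability is $1$, so (9) gives $c\ge M(1-q')$. Letting $q'\downarrow q$ completes (a).

For a general protocol with $q<1-1/M$, choose $q'<1-1/M$. Since $\Phi\ge\lambda$ always, (9) gives
$$c\ge1+\delta\,(M(1-q')-1)>1.$$
Together with (a), this proves (b). ∎

### D.3 Proof of Proposition 4

For the upper bound, run the veto policy with $C_j=\lceil T^{j/(r+1)}\rceil$. Then $\tau(u)\le2uT^{1/(r+1)}$ for all $u\ge1$. If $\lambda\ge1$, Theorem 2 applies with
$$\Phi(u^+)\le\max\{1,M/(r+1)\}\ln T+O(\ln\ln T).$$
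If $\lambda<1$, then $DN_T(a)\le DMT=O(1)$.

For the lower bound, fix $0<\gamma<1/(2r+2)$. Whenever $\lambda\ge\gamma\ln T$, the assumed guarantee gives $\mathscr R_T(\mu')=O(\ln T/\eta)=O(\lambda/\eta)$, so (8) applies. Taking $\Delta^{-2}=T^\gamma$ yields $c\ge1-\gamma$.

Now write the communication rounds as $T^{\theta_j}$, and add $\theta_0=0$ and $\theta_{r+1}=1$. Some $j$ has $\theta_{j+1}-\theta_j\ge1/(r+1)$. Take $\Delta^{-2}=T^{\theta_j+\gamma}$. Then $\lambda\ge\gamma\ln T$ and, for large $T$, $\tau(u^-)=T^{\theta_{j+1}}$. By (8), $c\ge M(1/(r+1)-\gamma)$. Let $\gamma\to0$. ∎

## Appendix E. Proof of Theorem 5

**Step 1: Change variables.** Write an instance in which $a$ is suboptimal as $\mu=(v,v^*-\Delta)_a$, with $\Delta=T^{-s/2}$. Then $\lambda=(1-s)\ln T$ and $|d\Delta|=\frac12\Delta\ln T\,ds$. Hence
$$\frac1{\ln^2T}\int\mathscr R_T\,\pi\,d\mu=\sum_a\iint W_T(v,s)\,\frac{D\,\mathbb E_\mu[N_T(a)]}{\ln T}\,ds\,dv. \tag{10}$$
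Here $W_T=\pi(\mu)\Delta^2/(2D)$ when $\mu\in J^K$, and $W_T=0$ otherwise. The weight $W_T$ is bounded. For small $\gamma>0$ let
$$Q_\gamma=\{(v,s):\rho+\gamma\le v^*\le1-\rho-\gamma,\ \ \gamma\le s\le1-\gamma\}.$$
By Taylor's formula, $W_T$ converges uniformly on $Q_\gamma$ to $W(v)=v^*(1-v^*)\pi((v,v^*)_a)$. By definition, $\sum_a\int W\,dv=2c_\pi$.

**Step 2: The upper bound.** Run the veto policy on the schedule (3). Gaps with $\lambda<1$ contribute
$$O\Bigl(\int_0^{\sqrt{e/T}}T\Delta\,d\Delta\Bigr)=O(1)$$
to the Bayes regret. For the other gaps we have $0<s<1$, and Theorem 2 bounds the integrand in (10) uniformly.

For fixed $s\in(0,1)$ outside $\{\theta_1,\dots,\theta_r\}$, we have $u^+=T^{s+o(1)}$, so $\Phi(u^+)/\ln T\to\psi(s)$. By Theorem 2, dominated convergence and Lemma 6, the upper limit of (10) is at most $2c_\pi\int_0^1\psi=c_\pi\beta_r$.

**Step 3: Condition (2) holds for most instances.** For the lower bound, Step 2 lets us restrict attention to $r$-round protocols with Bayes regret $O(\ln^2T)$. Fix $a$ and $\gamma$. For $(v,s)\in Q_\gamma$ put $\eta=\Delta/\ln T$ and $\mu'=(v,v^*+\eta)_a$. For large $T$ we have $\mu'\in J^K$ and $\eta\le\Delta\lambda^{-1/3}$.

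Since $|d\eta|=\frac12\Delta\,ds$ and $\pi$ is bounded below,
$$\iint_{Q_\gamma}\Delta\,\mathscr R_T(\mu')\,ds\,dv=O(\ln^2T).$$
By Markov's inequality, outside a subset of $Q_\gamma$ of measure $O(1/\ln T)$,
$$\mathscr R_T(\mu')\le\ln^3T/\Delta=\eta\,\Delta^{-2}\ln^4T .$$
This implies (2) for large $T$, because $\lambda\ge\gamma\ln T$.

**Step 4: Integrate the lower bound.** Apply Theorem 1 with $\nu=(v,v^*)_a$, which does not depend on $s$. Since $\Phi/\ln T\le M$, the exceptional set of Step 3 costs only $o(1)$. So (10) is at least
$$\sum_a\iint_{Q_\gamma}W(v)\,\frac{\mathbb E_\nu[\Phi(u^-)]}{\ln T}\,ds\,dv-o(1).$$

Take any realized schedule. Write its rounds as $T^{\theta_1},\dots,T^{\theta_r}$, padding with $\theta_j=1$ if needed, and let $\psi$ be the corresponding function of Lemma 6. For large $T$ we have $u^-\ge T^{s-\gamma}$. Since $\tau$ is nondecreasing,
$$\Phi(u^-)/\ln T\ge\psi(s-\gamma)-M\gamma .$$
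Using $\psi\le M$ and Lemma 6,
$$\int_\gamma^{1-\gamma}\frac{\Phi(u^-)}{\ln T}\,ds\ge\frac{\beta_r}2-3M\gamma .$$
This holds for every realization, and hence in expectation under $\nu$. Integrate over $v$ and sum over $a$. Letting $T\to\infty$ and then $\gamma\to0$ shows that the lower limit of (10) is at least $c_\pi\beta_r$. ∎
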